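# Exact Thresholds for Emergent Security in Series-Parallel Human-Machine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of human and machine schedulers has strong emergent security if all of its equilibria are optimal under every attack. Brown studied this property for parallel servers with one attacked server. We compute the exact machine penetration that it requires on every series-parallel server network with strictly increasing, convex, continuously differentiable delays. Our attacker may add delay to any number of servers and may also slow them by a bounded factor. The threshold is always below full penetration. Below it, even a central controller of the machine jobs cannot make selfish humans respond optimally to every attack. Among arbitrary systems of routes and access constraints, we characterize those in which some selfish jobs of every type can be tolerated for all such delays. Finally, we determine the series-parallel networks on which making schedulers more altruistic, by any amounts, never raises the cost.

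## I. Introduction

Shared computing systems are used by people, who want their own jobs finished quickly, and by automated schedulers, which can be programmed to serve the whole system. When an attacker degrades part of such a system, both groups react. A designer would like to know how much of the workload must be automated for their joint reaction to be the best possible one.

Brown [1] posed this question for parallel servers, one of which suffers an additive delay. The main theorem of [1] makes two assertions. First, giving more jobs to machines never raises the equilibrium cost. Second, above some threshold short of full penetration, every equilibrium is optimal under every attack. The least such threshold is computed there only for identical linear servers.

This paper strengthens both assertions and finds their limits. Jobs may need several servers, many servers may be attacked at once, and humans may be partly altruistic. Delays are always convex, nondecreasing and continuously differentiable. There are four results.

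**Exact threshold:** On every series-parallel network with strictly increasing delays, an explicit recursion gives a threshold below full penetration. At or above it, all equilibria are optimal under all additive attacks combined with bounded slowdowns. Below it, if the humans are selfish, a single attack defeats every machine policy.

**Closed forms:** Suppose that attacks are additive and that the $n$ servers have identical, strictly increasing delays. A parallel system then tolerates a selfish share of exactly $1/n$. The worst series-parallel system tolerates exactly the reciprocal of the $(n+1)$st Fibonacci number.

**Arbitrary routes and access constraints:** Some selfish jobs of every type can be tolerated for all strictly increasing delays if and only if each type sees a series-parallel network and different types overlap only in whole series components.

**Partial altruism:** On parallel servers, raising the altruism of any jobs by any amounts never raises the cost. We identify all series-parallel networks with this property.

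The closest work on thresholds treats one fixed set of delay functions. Kaporis and Spirakis [2] and Sharon et al. [3] compute the least controlled flow that can induce an optimum, and Battifarano and Qian [4] study the corresponding fleet size. We use the observation from [2], [3] that selfish jobs at an optimum need routes minimizing both delay and marginal cost. Our threshold must hold over an unbounded set of attacks, and for every equilibrium.

On monotonicity, Brown and Marden [5] show that marginal-cost tolls with heterogeneous sensitivities are never worse than no tolls on parallel networks. Yi and Wei [6] compare a mixture of selfish and fully altruistic users with a selfish population on chains of parallel links. Hill and Brown [7] state a monotonicity theorem for those two classes on series-parallel networks with polynomial delays. They leave populations with several degrees of altruism to future work, and that is the case treated here.

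## II. Model

There are $n$ servers and a continuum of jobs of total mass $D>0$. Each job is assigned a *route*, which is a set of servers from a family $\mathcal P$. Routes are nonempty, and no route contains another. A *profile* is a measurable assignment of routes to jobs, and $x_i$ is the mass of jobs using server $i$.

The delay $\tau_i:[0,\infty)\to[0,\infty)$ is convex, nondecreasing and continuously differentiable. The values $\tau_i(0)$ need not agree. The *externality* at server $i$ is
$$\varphi_i(z):=z\,\tau_i'(z).$$
If $\tau_i$ is strictly increasing, then $\varphi_i$ is an increasing bijection of $[0,\infty)$.

A *series-parallel network* is either a single server or a composition of two series-parallel networks $G,H$ on disjoint servers. The routes of the parallel composition $G\parallel H$ are those of $G$ and those of $H$. The routes of the series composition $G\cdot H$ are the unions of a route of $G$ with a route of $H$. Every such network is a series composition of *blocks*, each of which is a single server or a parallel composition. The model of [1] is $1\parallel\cdots\parallel n$ with $D=n$.

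### A. Adversarial action

Fix $\Gamma\ge1$. An *attack* $a$ chooses $\alpha_i\ge0$ and $\gamma_i\in[1,\Gamma]$ for every server. It produces delays $\tau_i^a=\gamma_i\tau_i+\alpha_i$, externalities $\varphi_i^a=\gamma_i\varphi_i$, and total cost
$$\mathcal C^a(x):=\sum_i x_i\,\tau_i^a(x_i).$$
The attack is *additive* if every $\gamma_i=1$. The attacks of [1] are additive and affect one server.

Given a profile, write $\tau^a(P)$ and $\varphi^a(P)$ for the sums of $\tau_i^a(x_i)$ and $\varphi_i^a(x_i)$ over a route $P$. Its *marginal cost* is $\mu(P):=\tau^a(P)+\varphi^a(P)$. Since $\mathcal C^a$ is convex, a profile is optimal if and only if almost every job uses a route of least marginal cost.

### B. Teamed scheduling

Following Chen and Kempe [8], each job has an altruism *level* $\beta\in[0,1]$, which depends measurably on the job. In a *team equilibrium*, each job uses a route minimizing
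$$\tau^a(P)+\beta\varphi^a(P)=\mu(P)-(1-\beta)\varphi^a(P).\tag{1}$$
Team equilibria exist by Schmeidler's theorem [9].

Machines control a mass $r$ of jobs, all of level $1$. In [1], each machine scheduler minimizes $\mathcal C^a$ given the choices of everyone else. By convexity this is the same condition, up to a null set of jobs, so the number of machine schedulers plays no role.

The remaining mass $h=D-r$ belongs to humans, whose levels are arbitrary. A job of level $0$ is *selfish*. In [1], all human jobs are selfish.

### C. Emergent security

As in [1], a system has *strong emergent security* if, under every attack $a$, every team equilibrium minimizes $\mathcal C^a$.

Our threshold results assume strictly increasing delays. Some such assumption is needed even in [1], whose threshold claim is stated for nondecreasing delays. Take two parallel servers with $\tau_1\equiv0$, $\tau_2(z)=z$ and $D=2$. Given any selfish mass $h>0$, attack server $1$ with $\alpha_1=h$. Placing machines on server $1$ and humans on server $2$ gives an equilibrium of cost $2h$, while the optimal cost is $2h-h^2/4$.

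## III. Contributions

### A. Series-parallel systems have an explicit security threshold

Let the delays be strictly increasing. For each subnetwork define increasing bijections $U$ and $V$ of $[0,\infty)$ by
$$
\begin{aligned}
U_i&=\varphi_i, & U_{G\cdot H}&=U_G+U_H, & U_{G\parallel H}&=\max\{U_G,U_H\},\\
V_i&=\varphi_i^{-1}, & V_{G\cdot H}^{-1}&=V_G^{-1}+V_H^{-1}, & V_{G\parallel H}&=V_G+V_H.
\end{aligned}
$$

Fix a decomposition of the network and a server $i$. The *chain* of $i$ is the sequence $H_0=i,H_1,\dots,H_d$ of subnetworks containing $i$. Here $H_d$ is the whole network, and $H_j$ is composed from $H_{j-1}$ and another subnetwork $G_j$. Starting from $(f_0,e_0)=(z,\varphi_i(z))$, set
$$
(f_j,e_j)=
\begin{cases}
\big(f_{j-1},\ e_{j-1}+U_{G_j}(f_{j-1})\big) & \text{if } H_j=H_{j-1}\cdot G_j,\\
\big(f_{j-1}+V_{G_j}(\Gamma e_{j-1}),\ e_{j-1}\big) & \text{if } H_j=H_{j-1}\parallel G_j.
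\end{cases}\tag{2}
$$
Let $F_i(z):=f_d$. This is an increasing bijection of $[0,\infty)$ with $F_i(z)\ge z$. Define
$$h^*:=\min_i F_i^{-1}(D)\in(0,D].\tag{3}$$

**Theorem 1.** *Consider a series-parallel network with strictly increasing delays, and let $\bar r:=D-h^*<D$.*

*(a) If $r\ge\bar r$, the system has strong emergent security, whatever the levels of the human jobs.*

*(b) If $r<\bar r$, there is an attack under which no optimal profile places a mass $D-r$ of jobs on routes of least delay. If the humans are selfish, no team equilibrium is then optimal, and no other machine policy can induce an optimum.*

All proofs are given in the Appendix.

Thus uncoordinated machines need no more penetration than a central planner who knows the attack and anticipates the humans' response. The reason is that, in every profile, each server on a route of greatest externality carries load at least $h^*$. If humans are too few to supply that load, machines use every server of the route. The route is then best for every level at once.

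Part (a) also applies to weaker attackers. In particular, it gives the threshold assertion of [1] for strictly increasing delays. Part (b) uses the attacker's freedom to degrade many servers.

### B. Closed-form expressions

Let $\mathrm{Fib}_1=\mathrm{Fib}_2=1$, $\mathrm{Fib}_3=2,\dots$ be the Fibonacci numbers.

**Theorem 2.** *Let the delays be strictly increasing.*

*(a) For parallel servers and $\Gamma=1$, we have $h^*=\min_i y_i$, where $y$ is determined by $\sum_i y_i=D$ and $\varphi_1(y_1)=\dots=\varphi_n(y_n)$.*

*(b) For parallel servers with $\tau_i(z)=b_i+c_iz^p$, where $p\ge1$ and $c_1\ge\dots\ge c_n>0$,*
$$h^*=\frac{D}{1+\sum_{j\ge2}(\Gamma c_1/c_j)^{1/p}}.$$

*(c) For $\Gamma=1$ and any series-parallel network of $n$ identical servers,*
$$h^*\ge D/\mathrm{Fib}_{n+1}.$$
*For every $n$, equality holds on some network with delays $\tau_i(z)=z$.*

For $n\ge2$ identical linear servers in parallel with $D=n$, a machine mass of $1$ suffices against single-server additive attacks [1]. By part (a), exactly $n-1$ is needed against arbitrary additive attacks. By part (c), topology alone can make the tolerable selfish share exponentially small.

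### C. Scheduling constraints that preserve security

Now let there be finitely many job types. Type $t$ has mass $D_t>0$, of which $h_t$ is human, and its own route family $\mathcal P_t$. These families need not come from a network. Each job, human or machine, must use a route of its type, and optimality is judged under the same constraints.

Call the system *block-matched* if every $\mathcal P_t$ is the route family of a series-parallel network, and any two blocks of these networks either have the same routes or share no server. This form of condition appears in the work of Cole, Lianeas and Nikolova [10] on a different question, the effect of diverse preferences.

**Theorem 3.**

*(a) Let the system be block-matched, with strictly increasing delays. For each block $G$, let $D_G$ and $h_G$ be the sums of $D_t$ and $h_t$ over the types having that block. Let $h_G^*>0$ be given by (3) for the network $G$ with mass $D_G$. If $h_G\le h_G^*$ for every block, the system has strong emergent security. If the humans are selfish, this condition is also necessary.*

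*(b) Suppose the system is not block-matched. For any masses $D_t>0$, there are delays $\tau_i(z)=c_iz$ with all $c_i>0$, an additive attack, and a type $t$, such that no optimal profile places a positive mass of type-$t$ jobs on their routes of least delay.*

In case (b), any positive mass of selfish type-$t$ jobs destroys strong emergent security, however the machines behave.

For jobs needing one server, block-matched means that any two access sets are equal or disjoint. The constrained example of [1] violates this condition. So does a single type that needs any two of three servers. The latter routes are the bases of a matroid, and so are immune to the strong Braess paradox. Our class therefore differs from the one recently characterized by Chen, Wang and Yu [11].

### D. When more altruism cannot hurt

We return to one job type. Call a network *monotone* if the following holds for all admissible delays (not necessarily strictly increasing), all masses and all attacks. Whenever every job has levels $\beta\le\beta'$, and $x,x'$ are team equilibria for the respective levels,
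$$\mathcal C^a(x')\le\mathcal C^a(x).$$

A *path* is a network with one route. A *bundle* is a parallel composition of one or more paths. A *bypassed bundle* is a network $A\parallel(E\cdot Q)$, where $A$ and $E$ are paths and $Q$ is a bundle. Closely related networks arise in Milchtaich's study of equilibrium uniqueness [12].

**Theorem 4.** *A series-parallel network is monotone if and only if each of its blocks is a bundle or a bypassed bundle. On every other series-parallel network, monotonicity fails with affine delays when a group of jobs of level $1/2$ is handed to machines.*

The monotonicity assertion of [1] is the case of parallel servers with levels in $\{0,1\}$. Our counterexamples use an intermediate level, so they do not bear on the two-class statement of [7].

## IV. Conclusion

With strictly increasing delays, strong emergent security extends to all series-parallel networks and to attacks on all servers, and formula (3) gives the penetration it requires. Block-matched systems are the largest class that admits a threshold below full penetration for all such delays. Among series-parallel networks, monotonicity under partial altruism holds on a much smaller class. For attackers limited to a few servers, our threshold is sufficient but need not be necessary, and we do not determine the exact value.

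## Appendix

### Proof of Theorem 1

We begin with two elementary facts about series-parallel networks.

**Lemma 1.** *Give the servers arbitrary weights. If every server of a route $P$ lies on some route of least total weight, then $P$ has least total weight.*

*Proof.* Use induction on the network, the case of one server being trivial. In a series composition, the lightest routes are the unions of lightest routes of the two factors, so the hypothesis passes to each factor. In a parallel composition, the side containing $P$ contains a lightest route of the whole network. Its own lightest routes are therefore lightest overall, and induction applies to that side. ∎

**Lemma 2.** *In any profile of mass $f$ on $G$, the maximum over routes $P$ of $\sum_{i\in P}\varphi_i(x_i)$ lies in $[V_G^{-1}(f),\,U_G(f)]$. Each endpoint is attained by some profile of mass $f$.*

*Proof.* We have $U_G(f)=\max_P\sum_{i\in P}\varphi_i(f)$, and all loads are at most $f$. This gives the upper bound, which is attained by sending all jobs along a maximizing route.

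The lower bound and its attainment follow by induction. For one server there is equality, and in series the maxima add. In $G_1\parallel G_2$, a maximum of $e$ forces $f\le V_{G_1}(e)+V_{G_2}(e)$. For attainment, take $e=V_G^{-1}(f)$ and use an attaining profile of mass $V_{G_k}(e)$ on each side $G_k$. ∎

Fix an attack and a profile. For a subnetwork $G$, let $x(G)$ be the mass passing through it, and let $\Phi(G)$ be the maximum of $\varphi^a$ over its routes. Since $1\le\gamma_i\le\Gamma$, Lemma 2 gives
$$x(G)\le V_G(\Phi(G)),\qquad \Phi(G)\le\Gamma\,U_G(x(G)).\tag{4}$$
Call a route of the whole network *heavy* if it maximizes $\varphi^a$.

**Lemma 3.** *If server $i$ lies on a heavy route, then $x_i\ge h^*$. If moreover $x_i=h^*$, then $\Phi(G_j)=\Phi(H_{j-1})$ at every parallel step of its chain.*

*Proof.* At each parallel step we have $\Phi(G_j)\le\Phi(H_{j-1})$. Otherwise, diverting the heavy route through $G_j$ would increase its externality.

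Run (2) from $z=x_i$. We claim that
$$x(H_j)\le f_j\quad\text{and}\quad\Phi(H_j)\le\Gamma e_j$$
for all $j$. This is clear for $j=0$.

At a series step, $x(H_j)=x(G_j)=x(H_{j-1})\le f_{j-1}$. By (4),
$$\Phi(H_j)=\Phi(H_{j-1})+\Phi(G_j)\le\Gamma e_{j-1}+\Gamma U_{G_j}(f_{j-1}).$$
At a parallel step, $\Phi(H_j)=\Phi(H_{j-1})$. By (4), the added mass satisfies
$$x(G_j)\le V_{G_j}(\Phi(G_j))\le V_{G_j}(\Phi(H_{j-1}))\le V_{G_j}(\Gamma e_{j-1}).$$
This proves the claim. Taking $j=d$ gives $D\le F_i(x_i)$, so $x_i\ge h^*$.

If $\Phi(G_j)<\Phi(H_{j-1})$ at some parallel step, then $x(H_j)<f_j$ at that step and at all later steps. Hence $D<F_i(x_i)$ and $x_i>h^*$. ∎

*Proof of part (a).* A network with one route is trivial. Otherwise some chain has a parallel step, so $h^*<D$. Fix an attack and a team equilibrium with $h\le h^*$. Call a server *covered* if a positive mass of machine jobs uses it. Choose a heavy route $P$ with the fewest uncovered servers.

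Suppose $i\in P$ is uncovered. Then $h^*\le x_i\le h\le h^*$, so $x_i=h=h^*$ and almost every human job uses $i$. Since $x_i<D$, the chain of $i$ has a parallel step $j$. By Lemma 3, $\Phi(G_j)=\Phi(H_{j-1})$. We may therefore replace the part of $P$ in $H_{j-1}$ by a route of $G_j$ to obtain another heavy route $P'$.

By Lemma 3, the servers of $P'$ in $G_j$ have positive load. No route through $i$ meets $G_j$, so these servers are covered. Thus $P'$ has fewer uncovered servers than $P$, a contradiction.

Every server of $P$ is therefore covered, and so lies on a route of least marginal cost. By Lemma 1, $P$ itself has least marginal cost. If a job of level $\beta$ uses route $R$, then (1) gives
$$\mu(R)\le\mu(P)-(1-\beta)\big(\varphi^a(P)-\varphi^a(R)\big)\le\mu(P).$$
All jobs use routes of least marginal cost, so the equilibrium is optimal. ∎

*Proof of part (b).* Since $h>h^*$, some server $i$ has $F_i(h)>D$. For $0<\theta<\Gamma$, define $F_{i,\theta}$ by (2) with $\theta$ in place of $\Gamma$. By continuity, we can choose $\theta$ with $F_{i,\theta}(h)>D$, and then $z\in(0,h)$ with $F_{i,\theta}(z)=D$. Let $(f_j,e_j)$ be the resulting sequence.

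Build a profile of mass $f_j$ on $H_j$, together with slowdown factors, as follows.

- Put load $z$ on server $i$ and set $\gamma_i=\Gamma$.
- At a series step, send mass $f_{j-1}$ through $G_j$ so as to attain the upper endpoint in Lemma 2. Set $\gamma=\Gamma$ on $G_j$.
- At a parallel step, send mass $V_{G_j}(\theta e_{j-1})$ through $G_j$ so as to attain the lower endpoint. Set $\gamma=1$ on $G_j$.

Let $y$ be the final load vector. Inductively $\Phi(H_j)=\Gamma e_j$, and at every parallel step
$$\Phi(G_j)=\theta e_{j-1}<\Gamma e_{j-1}=\Phi(H_{j-1}).$$
Every heavy route therefore contains $i$.

Choose positive server weights $w_k$ giving every route total weight $1$. Such weights exist by induction: keep the weights in a parallel composition, and halve them in a series composition. For large $\Lambda$, the numbers
$$\alpha_k:=\Lambda w_k-\gamma_k\big(\tau_k(y_k)+\varphi_k(y_k)\big)$$
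are nonnegative. Under this attack every route has marginal cost $\Lambda$ at $y$, so $y$ is optimal. It is the only optimal load vector, because $\mathcal C^a$ is strictly convex.

At $y$ we have $\tau^a(P)=\Lambda-\varphi^a(P)$. The routes of least delay are thus the heavy routes. They all contain $i$, so together they carry mass at most $z<h$. ∎

### Proof of Theorem 2

For parallel servers, (2) gives
$$F_i(z)=z+\sum_{j\ne i}\varphi_j^{-1}\big(\Gamma\varphi_i(z)\big).$$
In (a), this yields $F_i(y_i)=D$. In (b), it yields $F_i(z)=z\big(1+\sum_{j\ne i}(\Gamma c_i/c_j)^{1/p}\big)$, which is largest for $i=1$.

For (c), let $\varphi$ be the common externality. Since $\varphi(z)/z$ is nondecreasing, $\varphi$ is superadditive. If $G$ has $g$ servers, induction gives $U_G\le g\varphi$ and $V_G\le g\varphi^{-1}$. Put $q_j=\varphi^{-1}(e_j)$, and let $g_j$ be the number of servers in $G_j$. Then:

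- a series step fixes $f$ and gives $q_j\le q_{j-1}+g_jf_{j-1}$;
- a parallel step fixes $q$ and gives $f_j\le f_{j-1}+g_jq_{j-1}$.

Since $\sum_jg_j=n-1$, the pair $(f_d,q_d)$ is bounded coordinatewise by the result of $n-1$ moves from $(z,z)$, each adding one coordinate to the other. By induction, after $k$ moves the larger coordinate is at most $\mathrm{Fib}_{k+2}\,z$ and the smaller is at most $\mathrm{Fib}_{k+1}\,z$. Hence $F_i(z)\le\mathrm{Fib}_{n+1}\,z$ for every $i$, which proves the bound.

For equality, take $\tau_i(z)=z$. Start from server $1$ and attach single servers alternately in series and in parallel, with the last one in parallel. Recursion (2) then alternates the two moves exactly, so $F_1(z)=\mathrm{Fib}_{n+1}\,z$. ∎

### Proof of Theorem 3

*Proof of part (a).* Distinct blocks are disjoint, and each job chooses its routes in its blocks independently. Both (1) and $\mathcal C^a$ are sums over blocks. A profile is therefore an equilibrium, or is optimal, exactly when its restriction to each block is. Apply Theorem 1 to each block. ∎

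For part (b), a *cut* of a type is an inclusion-minimal set of servers meeting all its routes. By minimality, for each server $b$ of a cut $B$ there is a route $T_b$ of that type with $T_b\cap B=\{b\}$. It is standard that the routes are in turn the minimal sets meeting all cuts.

We use Gurvich's characterization of read-once monotone Boolean functions [13], [14]. In our terms it states: *a route family is that of a series-parallel network if and only if every route meets every cut in exactly one server.*

**Lemma 4.** *If the system is not block-matched, there are types $t,u$, a route $S$ of $t$ and a cut $B$ of $u$, such that $W:=S\cap B$ is nonempty and one of the following holds:*

*(i) $t=u$ and $|W|\ge2$;*

*(ii) some route of $t$ avoids $B$.*

*Proof.* Suppose there is no such choice. Since (i) never occurs, Gurvich's theorem shows that every family is series-parallel.

Let $B$ be a cut of $u$ meeting some route of $t$. Since (ii) never occurs, $B$ meets every route of $t$, and so contains a cut $B'$ of $t$. Now $B'$ meets a route of $u$, and hence meets all of them. Minimality gives $B'=B$. Thus a cut of $u$ that contains a server used by $t$ is also a cut of $t$.

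The cuts of a series composition are the cuts of its factors. The cuts of a parallel composition are the unions of one cut from each side. Consequently each cut lies in one block, each server lies in a cut, and any two cuts of a block are linked by a sequence of overlapping cuts of that block.

Suppose a block $G$ of $u$ and a block $G'$ of $t$ share a server. Any cut of $G$ that meets $G'$ is a cut of $t$, and therefore a cut of $G'$. Following overlapping cuts shows that every cut of $G$ is a cut of $G'$. By symmetry the two blocks have the same cuts, and hence the same routes. The system is then block-matched, a contradiction. ∎

*Proof of part (b).* Take $t,u,S,B,W$ from Lemma 4, and let $D=\sum_sD_s$. For now set $\tau_i(z)=z$ on $W$ and $\tau_i\equiv0$ elsewhere. For $c\ge0$, consider the additive attack
$$
\alpha_i=\begin{cases}0 & i\in S,\\ c+3D & i\in B\setminus S,\\ c & \text{otherwise.}\end{cases}
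$$
In this proof, $x(X)$ and $\alpha(X)$ denote sums over a set $X$ of servers. For every route $R$,
$$\tau^a(R)=\alpha(R)+x(R\cap W),\qquad \mu(R)=\alpha(R)+2x(R\cap W).$$
Every route $R\ne S$ of type $t$ has a server outside $S$, so $\alpha(R)\ge c$.

The cost is strictly convex in the loads on $W$ and linear in the others. The optimal loads on $W$ are therefore unique, and by compactness they depend continuously on $c$. So the following gap, evaluated at an optimum, is continuous in $c$:
$$g(c):=\mu(S)-\min_{R\in\mathcal P_t}\mu(R).$$
Since $\mu(S)\le2nD$, we have $g(c)=0$ for $c>2nD$.

Next we show that $g(0)>0$. When $c=0$, each $b\in W$ gives a route $T_b$ of type $u$ with $\mu(T_b)=2x_b\le2D$. At an optimum, type $u$ therefore avoids $B\setminus S$, and so $x(W)\ge D_u>0$. In case (i), choose the least loaded $b\in W$. Then $\mu(T_b)<2x(W)=\mu(S)$. In case (ii), the route avoiding $B$ has marginal cost $0<\mu(S)$.

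By continuity, fix $c>0$ with $g(c)=c/2$. Let $R\in\mathcal P_t$ have least marginal cost at an optimum. Then $R\ne S$ and $2x(W\setminus R)-\alpha(R)=c/2$. It follows that
$$\tau^a(R)-\tau^a(S)=\alpha(R)-x(W\setminus R)=\frac{\alpha(R)}2-\frac c4\ge\frac c4>0.$$
Thus, at an optimum, no route of type $t$ minimizes both delay and marginal cost.

Finally, replace each zero delay function by $\eta z$. The same conclusion holds for all sufficiently small $\eta>0$. Otherwise, along some sequence $\eta\to0$, one fixed route would minimize both quantities at a convergent sequence of optimal load vectors. The limit would be optimal for $\eta=0$, and the route would still minimize both, a contradiction.

At an optimum almost all type-$t$ jobs use routes of least marginal cost. Hence only a null set of them use routes of least delay. ∎

### Proof of Theorem 4

Sufficiency rests on a lemma about abstract options. Ordering links by externality is familiar from work on heterogeneous toll sensitivities such as [5]. Here the order may differ between the two equilibria being compared.

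**Lemma 5.** *Suppose jobs choose among finitely many options. Option $i$, when it has mass $y_i$, costs $L_i(\beta)=s_i(y_i)+\beta p_i(y_i)$ to a job of level $\beta$. Assume that the real-valued functions $s_i,p_i$ satisfy:*

$(\star)$ *Whenever the mass of option $i$ increases, either $s_i$ and $p_i$ both strictly increase, or both are unchanged and $p_i=0$.*

*Let $y,y'$ be equilibria for levels $\beta\le\beta'$, with cost lines $L_i,L_i'$. Then $\sum_iL_i'(1)\,(y_i'-y_i)\le0$.*

*Proof.* Discard the options with $y_i=y_i'=0$, together with the null set of jobs using them. Write $\Delta_i=y_i'-y_i$, and let $p_i,p_i'$ be the slopes of $L_i,L_i'$. Group the options by the value of $p_i'$, and order the groups by decreasing slope. A *prefix* is a union of initial groups.

We claim that every prefix $X$ has $\Delta(X):=\sum_{i\in X}\Delta_i\le0$. Suppose instead that the maximum of $\Delta(X)$ is positive. A maximizing prefix $X$ is neither empty nor the full set. Its last group contains an option $k$ with $\Delta_k\ge0$, and the next group contains an option $j$ with $\Delta_j\le0$. Hence $y_k'>0$ and $y_j>0$. By $(\star)$, we have $p_j'\le p_j$ and
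$$L_k\le L_k',\qquad L_j'\le L_j\qquad\text{on }[0,1].\tag{5}$$

We can arrange that one inequality in (5) is strict throughout $[0,1]$. For the shortest maximizing prefix we can take $\Delta_k>0$, which suffices unless $p_k'=0$. In that case use the longest maximizing prefix instead. There we can take $\Delta_j<0$, and $p_j'<0$, so the second inequality is strict.

Since $\Delta(X)>0$, some job $\omega$ uses an option $m\notin X$ in $y$ and an option $k_0\in X$ in $y'$. Let $\nu$ be a job using $k$ in $y'$, and put $b=\max\{\beta'(\omega),\beta'(\nu)\}$.

In $y'$, option $k$ is a best option at level $b$. This is clear if $b=\beta'(\nu)$. Otherwise, $L_{k_0}'-L_k'$ is nondecreasing and is nonnegative at $\beta'(\nu)$. It is then nonnegative at $b=\beta'(\omega)$, where $k_0$ is best.

Options outside $X$ have smaller slope than $k$ in $y'$. Hence $L_k'\le L_i'$ on $[0,b]$ for every $i\notin X$. Together with (5), this gives
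$$L_k<L_j\quad\text{on }[0,b].\tag{6}$$
At level $\beta(\omega)\le b$ we have $L_m\le L_k\le L_k'\le L_m'$. By $(\star)$ this forces $p_m\le p_m'$, and so $p_m\le p_m'\le p_j'\le p_j$. Also $L_m\le L_k<L_j$ at level $\beta(\omega)$. Therefore
$$L_m<L_j\quad\text{on }[\beta(\omega),1].\tag{7}$$
By (6) and (7), option $j$ is not best at any level in $y$. This contradicts $y_j>0$ and proves the claim.

Now define the nondecreasing function
$$\psi(p):=\max_{\lambda\in[0,1]}\Big[\min_iL_i'(\lambda)+(1-\lambda)p\Big].$$
For every $\lambda$ we have $L_i'(1)=L_i'(\lambda)+(1-\lambda)p_i'$. Hence $L_i'(1)\ge\psi(p_i')$, with equality if $y_i'>0$. If $y_i'=0$, then $\Delta_i\le0$. Thus
$$\sum_iL_i'(1)\Delta_i\le\sum_i\psi(p_i')\Delta_i\le0.$$
The last inequality is summation by parts over the groups, using the claim and $\sum_i\Delta_i=0$. ∎

*Proof of sufficiency.* Equilibria and costs decompose over blocks, so consider one block.

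Each server satisfies $(\star)$ with $s=\tau_i^a$ and $p=\varphi_i^a$. Indeed, let $z_1<z_2$. If $\tau_i'(z_2)=0$, then the delay is constant and the externality is zero on $[0,z_2]$. Otherwise both are strictly larger at $z_2$ than at $z_1$. Property $(\star)$ is preserved by sums, so the routes of a bundle satisfy it.

In a bypassed bundle $A\parallel(E\cdot Q)$, the load on $E$ is $D-y_A$. Subtract the level-$\beta$ cost of $E$ from the cost of every route. This changes no preferences. Each route through $Q$ now has the cost of its own path in $Q$. Route $A$ has
$$
s_A(y)=\sum_{i\in A}\tau_i^a(y)-\sum_{i\in E}\tau_i^a(D-y),\qquad
p_A(y)=\sum_{i\in A}\varphi_i^a(y)-\sum_{i\in E}\varphi_i^a(D-y).
$$
Each server's contribution to this pair satisfies $(\star)$, so the pair does too.

In both cases, $L_P'(1)$ differs from the marginal cost $\mu'(P)$ at $x'$ by a constant independent of $P$. Convexity and Lemma 5 give
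$$\mathcal C^a(x')-\mathcal C^a(x)\le\sum_P\mu'(P)\,(y_P'-y_P)\le0.\qquad∎$$

*Proof of necessity.* We first give two networks that are not monotone. In each, one group of jobs is selfish, and a second group rises from level $1/2$ to level $1$. No attack is needed. Each table entry lists a route's mass, followed by its delay and externality in parentheses.

The first network is $N_1=1\parallel2\parallel\big(3\cdot(4\parallel5)\big)$. Servers $1,\dots,5$ have delays $z+35,\ z,\ z,\ 65,\ z+20$. The rising group has mass $50$ and occupies the first two rows. The selfish group has mass $110$.

| Route | Before | After |
|---|---|---|
| $\{1\}$ | 50 (85, 50) | 47 (82, 47) |
| $\{3,4\}$ | 0 (95, 30) | 3 (97, 32) |
| $\{2\}$ | 80 (80, 80) | 81 (81, 81) |
| $\{3,5\}$ | 30 (80, 60) | 29 (81, 61) |

The second network is $N_2=1\parallel\big((2\parallel3)\cdot(4\parallel5)\big)$, with delays $z+20,\ z+8,\ z,\ 30,\ 2z$. The rising group has mass $13$ and again occupies the first two rows. The selfish group has mass $10$.

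| Route | Before | After |
|---|---|---|
| $\{1\}$ | 13 (33, 13) | 11 (31, 11) |
| $\{2,4\}$ | 0 (39, 1) | 2 (40, 2) |
| $\{3,4\}$ | 0 (39, 9) | 0 (40, 10) |
| $\{2,5\}$ | 1 (29, 21) | 0 (30, 22) |
| $\{3,5\}$ | 9 (29, 29) | 10 (30, 30) |

Substitution in (1) shows that all four profiles are team equilibria. The cost rises from $13050$ to $13055$ on $N_1$, and from $719$ to $721$ on $N_2$.

To transfer these examples to a larger network, we may make a server *free* by giving it zero delay, or *closed* by giving it a sufficiently large constant delay. By induction, these operations reduce any series-parallel network to one server. They also reduce any series-parallel network with at least two routes to two parallel servers.

Let $G$ be a block that is neither a bundle nor a bypassed bundle, and make all other blocks free. Split $G$ into parallel branches, each a single server or a series composition. Since $G$ is not a bundle, some branch is not a path. Hence $G=R\parallel(E\cdot Q)$, where $Q$ is a parallel composition. Since $G$ is not a bypassed bundle, one of three cases holds.

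1. $R$ is not a path. Then $G$ reduces to $N_1$.
2. $E$ is not a path. Then $G$ reduces to $N_2$.
3. $Q$ is not a bundle. Then, in the same way, $Q=R'\parallel(E'\cdot Q')$ with $Q'$ a parallel composition. Making $E$ free leaves $R\parallel R'\parallel(E'\cdot Q')$, which reduces to $N_1$.

In each case one of the two examples carries over with affine delays, so the network is not monotone. ∎
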